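# Cardinal Grid Slime Trail Is Solved on Empty Boards with Opposite Corner Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

In Slime Trail two players move a shared token along a self-avoiding path, each trying to bring it to their own goal. A move is legal only if some goal remains reachable. Pham and Ferland (2026) showed that the four-directional grid game is PSPACE-complete, using positions with many goals and many squares removed in advance. We determine the winner of that game on an empty $m\times n$ board, $m,n\ge2$, with one goal per player in opposite corners and the token on any other square. The first player wins unless $m$ and $n$ are both odd and the token starts on the color of the corners, in which case the second player wins. The winning strategy is explicit and takes $O(mn)$ time per move. It is built from a domino pairing, together with a planar argument that controls the situations in which the paired reply is illegal.

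## 1 Introduction

Bill Taylor invented Slime Trail in 1992, and a version of it is played in Portuguese school championships. Ferland and Burke [2] proved the game PSPACE-complete on planar graphs, and Pham and Ferland [5] carried this over to square grids. Both reductions use specially built positions. They do not say who wins from an empty board, or how. Such questions are often difficult even for simple games; see [4] for Domineering. Ferland and Burke mention a 1993 analysis by Boll, which we have not consulted. We know of no earlier solution for boards of arbitrary size.

The closest solved game is Undirected Vertex Geography, where the token moves in the same way, there are no goals, and a player who cannot move loses. The first player wins exactly when every maximum matching covers the starting vertex, and the winner always replies along a matching [3]. The idea goes back to Anderson's solution of Slither [1].

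In Slime Trail such a reply can be illegal. Suppose the trail has passed through three neighbors of a square, and the opponent moves to the fourth, which is matched to that square. The reply now leads into a dead end. The diode of [5] exploits the same effect. We show how to overcome it when play starts from an empty board.

### 1.1 Variant Studied in This Paper

We use the rules of Cardinal Grid Slime Trail from [5], with four-directional movement and the reachability constraint. The board is initially empty, and the two goals are in opposite corners. We do not treat the eight-directional tournament game or arbitrary midgame positions.

### 1.2 Our Contributions

We find the winner and a winning strategy for all side lengths at least two and all starting squares. For example, the first player wins from every square of the $6\times5$ board illustrated in [5] and of the $8\times8$ board. The second player wins the $7\times7$ board from its center.

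Pham and Ferland ask for natural classes of instances with efficient solutions. Our theorem shows that the standard starting positions form such a class, although their treewidth is unbounded.

## 2 Game Rules

The board consists of the cells $(x,y)$ with $0\le x<m$ and $0\le y<n$. The corners $(0,0)$ and $(m-1,n-1)$ are the goals, one for each player. The token starts on any other cell $s$. Blue moves first, and the players alternate.

A move takes the token to a horizontally or vertically adjacent cell that it has never occupied. Some goal must be reachable from that cell through cells never occupied. When the token enters a goal, the owner of that goal wins, whoever made the move. A legal move always exists, so every game ends on a goal.

## 3 Preliminaries

### 3.1 Notation

We write $P$ for the player who will be shown to win and $Q$ for the opponent. After a half-turn of the board if necessary, $P$'s goal is $G=(m-1,n-1)$ and $Q$'s goal is $g=(0,0)$. Color the board as a checkerboard so that $P$ moves to *dark* cells and $Q$ moves to *light* cells.

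A cell is *visited* once the token has occupied it, and *free* otherwise. A free cell is *live* if a path of free cells joins it to a goal, and *dead* otherwise. The legal moves are the moves to live neighbors.

Removing the goals splits the boundary cells into two *arcs*. The arc $A_{\rm lo}$ follows the bottom and right walls, and $A_{\rm up}$ follows the left and top walls. The other non-goal cells form the *interior* $I$.

For $m,n\ge3$, put $\delta=(1,1)$ and $\gamma=(m-2,n-2)$. Two *shore paths* join $\delta$ to $\gamma$ beside the arcs. The path $S_{\rm lo}$ follows row $1$ and column $m-2$, and $S_{\rm up}$ follows column $1$ and row $n-2$. They coincide if $n=3$. An arc or path is *visited* if one of its cells is.

### 3.2 Planarity

Let $O_t$ be the union of the closed squares visited up to time $t$, together with the outside of the board once an arc has been visited. This set is connected. We write $O$ for its current value.

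**Lemma 1.**

(a) A simple polygonal curve with both ends in $O_t$, and otherwise disjoint from it, separates its two sides in the complement of $O_t$.

(b) A free cell of an arc lying between two visited cells of that arc is dead.

(c) If exactly one arc is visited and $Q$ moves onto the other, then $P$ wins by moving along it toward $G$.

*Proof.* Part (a) follows from the Jordan curve theorem. For the others, recall that two paths must meet if their ends interleave on the boundary. In (b), the trail between the two visited cells separates the free cell from both goals. In (c), the trail joins the two arcs, and $P$ moves to a live cell on the side away from $g$. ∎

## 4 Main Result

**Theorem 2.** Let $m,n\ge2$. Consider Cardinal Grid Slime Trail on the empty $m\times n$ board, with one goal per player at $(0,0)$ and $(m-1,n-1)$ and the token on another cell $(x,y)$. If $mn$ is odd and $x+y$ is even, the second player wins. Otherwise the first player wins. The winner has a strategy computable in $O(mn)$ time per move.

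*Proof.* Lemma 3 covers boards with a side of length two. For all other boards, Section 5 gives the strategy and proves that it wins, using the local results of Section 6. Each move needs a bounded number of searches of the board. ∎

**Lemma 3.** If $m=2$ or $n=2$, the first player wins.

*Proof.* The token starts on an arc, and $P$ keeps moving along it toward $G$. If $Q$ moves to the other arc, Lemma 1(c) applies. ∎

From now on $m,n\ge3$. Transposing the board if necessary, we assume the following.

- If $mn$ is even, then $m$ is even. Here $s$ is light.
- If $mn$ is odd, then $s\notin A_{\rm up}$. If moreover $s\in I$, then $s$ is outside column $1$ unless $s=\delta$, and $n=3$ if either side has length $3$. Here the corners are dark, and $s$ may have either color.

## 5 The Winning Strategy

Phase 1 lasts until an arc is visited. Phase 2 is a forced passage along that arc. In Phase 3, $P$ stays off the other arc until $Q$ steps onto it or the token reaches $G$.

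In Phases 1 and 3 we specify a set of cells called the *field*, a part of its boundary called the *shore*, and a *home* cell. A *room* is a connected component of the free cells of the field. The *main room* is the room containing home, if there is one.

### 5.1 Tiles, Breaks and Detours

Group the columns into *strips* $\{m-2,m-1\},\{m-4,m-3\},\dots$. Column $0$ is left over if $m$ is odd. The *mate* $z^*$ of a cell $z$ is its horizontal neighbor in the same strip. Direct each row from its light cells to their mates, so that consecutive rows point in opposite directions. A horizontal move against the direction of its row is *contrary*.

Player $P$ maintains a set of disjoint pairs of adjacent cells. A pair consisting of two mates is a *tile*. A *lane* is a directed path in which each light cell is paired with the next cell, if there is one. A pair is discarded when $P$ enters its dark cell or leaves its light cell. A light cell of the field with no partner is *loose*, unless it is adjacent to $G$.

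**Basic rule.** Suppose the token is on a light cell $v$.

1. If $G$ is adjacent, $P$ moves there.
2. Otherwise, if $v$ has a live partner, $P$ moves to it, taking a detour if one is available.
3. Otherwise $P$ *breaks*: he moves to a live neighbor, whose partner, if any, becomes loose.

A move by $Q$ to a cell whose partner is then dead is a *trap*. If $s$ is dark, we regard the initial placement of the token as a break. If $s$ is light, we regard it as a move by $Q$.

Detours concern the following picture, up to reflection, in which $va$ and $ub$ are tiles and $p$ is a corner point.

```
+---+---p---+
| b | u | c |
+---+---+---+
| v | a | e |
+---+---+---+
```
*Figure 1. The cells v and u are light.*

A *detour through $u$* is available if $c$ is free, $p\in O$, and deleting $u$ from the free cells would leave $b$ dead and $a$ live. Let $Z$ be the component of $b$ after this deletion.

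To take the detour, $P$ moves to $b$ and then makes arbitrary legal moves. The token can leave $Z$ only through the light cell $u$. So $Q$ eventually moves to $u$, and $P$ replies $a$. Apart from using the two tiles, the detour affects only $Z$, whose remaining cells are now dead. We treat the whole detour as one reply.

The special rules below take precedence over parts 2 and 3 of the basic rule.

### 5.2 Phase 1: The Interior

The field is $I$, the shore is $S_{\rm lo}\cup S_{\rm up}$, and home is $\gamma$. Pair all mates lying in $I$. Pair column $m-2$ vertically so that $S_{\rm lo}$ is a lane with the direction of row $1$. If $m$ is even, pair column $1$ so that $S_{\rm up}$ is a lane with the direction of row $n-2$. There are four types of board.

| Type | $m,n$ | $g$ | Direction of the shore paths | Unpaired in $I$ |
|---|---|---|---|---|
| I | even, even | either | one toward each goal | none |
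| II | even, odd | dark | both toward $G$ | dark $\delta$, light $\gamma$ |
| III | even, odd | light | both toward $g$ | loose $\delta$, dark $\gamma$ |
| IV | odd, odd | dark | both toward $g$ | dark $\gamma$ |

In type II we also pair $\gamma$ with $(m-1,n-2)$. In type IV, column $1$ is covered by tiles, so the direction of $S_{\rm up}$ refers to its horizontal part. Type IV has two further rules.

**(R1) Runs.** Suppose $S_{\rm lo}$ is unvisited, the token is on a light cell $(1,y+1)$, and no other visited cell has both column at most $3$ and row at most $y+1$. Then $P$ moves to $(1,y)$ and pairs $(2,y)$ with $(2,y+1)$. We call this new pair a *leftover*.

**(R2)** A break from one shore path, made while the other is unvisited, goes onto the adjacent arc.

In a run, $Q$ must have come from $(1,y+2)$. Hence

> (∗) both vertical neighbors of the dark cell of a run's leftover have visited mates.

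### 5.3 Phase 2: Reaching the Edge

Let $N$ be the first arc visited. Call it and its shore path *near*, and the other arc and path *far*. The *natural heading* along $N$ is the direction of its horizontal row. It is opposite to the direction of the near path.

If $Q$ enters $N$ first, $P$ moves along $N$ in the natural heading. The one exception is type I with both shore paths visited, where $P$ always heads toward $G$.

Player $P$ enters $N$ first only from $\gamma$ in type II, or by (R2). Then $Q$ must move along $N$, and this fixes the heading.

Call the cells of the near path visited in Phase 1 *contacts*. The *front* and *rear* contacts are the last and first in the direction of the heading. Let $f$ be the last cell of $N$ adjacent to the front contact.

The trail and the wall force the token to pass through $f$, and $P$ makes arbitrary legal moves until it does. The move from $f$ continues along $N$. If that move enters $G$, then $P$ has won. If the heading is toward $g$, then either the far path is unvisited or the board has type II. In both cases $\delta$ is free, so $f$ is not adjacent to $g$.

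### 5.4 Phase 3: The Endgame

This phase starts with the token on $f$. Let $R$ be the Phase 1 room containing whichever of $\gamma,\delta$ lies ahead. If $s$ is on an arc, Phase 3 starts at once, with $f=s$ and $R=I$.

The new field consists of $R$ and the free cells of $N$ beside it. This includes the corner of $N$ when the corresponding corner of $I$ lies in $R$. The shore is the far path, extended by the two end cells of $N$ and restricted to the field. It keeps its direction. Home is the end of $N$ next to $G$.

The field reaches behind the rear contact only if the far path is unvisited. In that case the part of $N$ between the rear contact and the first visit leads only into a dead end. So we may ignore all cells other than the field, the far arc and the goals.

We now pair the field, together with $f$ if it is light. There are three endings.

**Standard ending.** This is used except in type IV with $N=A_{\rm up}$. Keep the leftovers and pair all other mates. If $m$ is even, pair the remaining column so that the shore is a lane. A dark neighbor of $g$ is always left unpaired.

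**Reversed ending.** This is used in type IV with $N=A_{\rm up}$ and heading toward $g$. Keep the pairs in $R$. Make $N$ from $f$ onward a lane toward $g$. Make the rest of $N$ in the field a lane toward $G$.

**Transposed ending.** This is used in type IV with $N=A_{\rm up}$ and heading toward $G$. First make $N$ a lane toward $G$. Every pair now lies in a *block* $\{2i-1,2i\}\times\{2j-1,2j\}$.

Next, pair all vertically adjacent cells that share a block. Keep a horizontal pair only if the other two cells of its block are visited, and call it a *leftover* too. From now on $P$ plays with rows and columns interchanged, so the vertical pairs are his tiles.

### 5.5 Guarding the Shore

In Phase 1 of types III and IV, a shore path is *guarded* once the other has been visited. In Phase 3, the shore is guarded if it is directed toward $g$. Suppose $Q$ has moved to a cell $v$ of the main room.

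**(S1)** Let $v$ be on a guarded path, paired with the next shore cell toward $g$. If that cell's room now contains a loose cell, $P$ breaks to the next shore cell toward $G$.

**(S2)** Let $v=(2,y)$ be off the shore, paired with a cell $(1,y)$ of a guarded path. If the paired move would leave a loose cell in the room of $(1,y-1)$, then $P$ breaks to $(2,y+1)$. He removes $(1,y)$ from the field for good. For rooms and guarding only, that cell counts as visited.

**(S3)** Any other break from a guarded path also goes to the next shore cell toward $G$. From $\delta$ in Phase 1, this means a free shore neighbor.

### 5.6 Correctness of the Strategy

Call a live cell of the field *relevant* if it lies in the main room or in a room adjacent to the token. In Phase 1, while a shore path is unvisited, call every live cell of $I$ relevant. We prove the following by induction over Phases 1 and 3.

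- **(I1)** At most one relevant cell is loose.
- **(I2)** There are no loose cells and no breaks in Phase 1 of types I and II, or in Phase 3 when the shore is directed toward $G$.
- **(I3)** If the whole shore is guarded, any relevant loose cell lies in the main room.

These hold initially. The central step, proved in Section 6, says that a trap can only exchange one loose cell for another.

**Proposition 4.** Suppose the invariants have held so far, and $Q$'s move to $u$ is a trap. Then:

(a) a break has already been made in this phase, or the ending is the transposed one;

(b) no previously relevant loose cell is live after the move;

(c) if the whole shore was guarded, then $u$ was in the main room.

**Lemma 5.** Within Phases 1 and 3, the prescribed moves are legal and preserve the invariants.

*Proof.* Paired moves, runs and detours are legal and create no loose cell. A forced break occurs at a loose cell or at a trap. By Proposition 4(b), the cell it loosens is then the only relevant loose cell. Proposition 4(a) gives (I2). It remains to check (I3) and the rules (S1)–(S3).

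Every room containing a live cell meets the shore. Also, distinct maximal free intervals of the shore lie in distinct rooms. This is because the trail joins all visited shore cells to each other, and in Phase 3 to $N$.

Let the token be on $v$, and suppose the whole shore is guarded after $P$'s reply. If $v$ was outside the main room, the shore was already guarded, since only the main room meets an unvisited shore path. Then there is neither a loose cell nor a trap in $v$'s room, and $P$ makes a paired reply. So let $v$ have been in the main room.

*Suppose $v$ is on the shore.* The former main room has at most two live parts: the new main room, and a room $R^-$ on the side of $g$.

- If $v$ is paired along the shore, (S1) either enters $R^-$ when it has no loose cell, or abandons $R^-$ together with that cell.
- If $v$ is paired off the shore, then $Q$ arrived along the shore from the side of $g$, and there is no $R^-$.
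- A break goes to the end of the main room's shore interval, which is live. The partner of that cell, if any, is then dead or in the main room.

There is one further way for the whole shore to become guarded from here, namely that $P$ moves along an unguarded path to $\delta$. The only room next to $\delta$ is then the main room.

*Suppose $v$ is off the shore.*

- A move to another such cell, except under (S2), leaves the shore interval intact. The main room is then the only live part.
- A break onto the shore loosens at most the next shore cell toward $G$, which is in the main room.
- A paired move onto the shore is allowed by (S2) only if it preserves (I3).
- If (S2) prescribes a break, then $(1,y+1)$ is not the loose cell, so it is paired with $(2,y+1)$. The break is therefore legal. It abandons the old loose cell and loosens $(1,y+1)$, which is in the main room. ∎

**Lemma 6.** The invariants hold at the start of Phase 3, after $P$'s move from $f$ if $f$ is light.

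*Proof.* The room $R$ is the main room, except possibly in type II. It therefore has at most one loose cell. It has none in types I and II, or if $P$ entered $N$ first. The new field is connected, and it contains home when its shore is guarded. So it suffices to count loose cells.

*Standard ending.* A cell of $R$ beside the near vertical wall forms a tile with its neighbor on $N$. Along the horizontal wall, the cells of $N$ beside a tile form a tile, and the cell beside a loose or leftover light cell is dark. A new loose cell can therefore arise in only two ways.

1. If $m$ is even and the shore is directed toward $g$, its last light cell is unpaired. This cell is in the field only if the far path is unvisited. Then no break has been made, and it is the only loose cell. In type III it is $\delta$.
2. The cell $f\ne s$ may be light and unpaired, forcing a break. If the heading is not natural, $R$ has no loose cell and case 1 does not apply. If it is natural, the front contact is dark and the near lane points backward, so the next cell of the near path was loose. The wall at $f$ is vertical, since on a horizontal wall $f$ would have a partner. Thus this loose cell has just been paired, and the break merely loosens it again.

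Neither case occurs when the shore is directed toward $G$.

*Reversed ending.* The only loose cell is $(0,1)$.

*Transposed ending.* Before the change to vertical pairs, the top wall is as in the standard ending. A light cell $(0,y)$ lacks a partner only if $(1,y+1)$ is the rear contact and the far path is unvisited. By Lemma 10 below, $P$ then entered $N$ first, so this is the only loose cell. The change to vertical pairs preserves the count in each block. ∎

It remains to see that the token never enters $g$. In Phase 3, $P$ moves only within the field or to $G$. So we need only show that he avoids a dark neighbor of $g$.

Such a cell is unpaired. It lies in the field only if $m$ is even and the far path is unvisited. By Proposition 4(a) and the proof of Lemma 6, the first break is then made on the shore, toward $G$. That break cuts the cell off from the main room, where all later breaks land.

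Hence either the token reaches $G$, or $Q$ steps onto the far arc and loses by Lemma 1(c).

## 6 Local Analysis of Traps

We now prove Proposition 4. Let $t_0$ be the starting time of the current phase. At least one arc is unvisited throughout.

### 6.1 Gates

**Lemma 7.** Suppose $Q$'s move from $a$ to $u$ is a trap, $ub$ is a tile, and every live vertical neighbor of $u$ has a free mate. Then the cells are arranged as in Figure 1, $c$ is the only live neighbor of $u$, and $p$ was in $O$ before the move.

*Proof.* A live vertical neighbor would make $b$ live through its mate. So the only live neighbor is $c$, and $Q$ moved vertically. If $p$ was not in $O$, the two cells beyond $p$ are free and joined to $c$. This would give a live vertical neighbor. ∎

The next lemma is the main tool. It adapts the transversal argument from the Poincaré–Bendixson theorem: a trail that passes the end of a transversal in one direction is shut out from the side it came from.

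A *gate* is a vertical segment on a strip boundary with both ends in $O$. It will have a designated *inner* side. The cells along that side are its *inner cells*.

**Lemma 8.** In the setting of Lemma 7, suppose $P$ reached $a$ by a tile move or detour from $v=a^*$, visited at time $\tau\ge t_0$. Then there are a gate, a time $t\in[t_0,\tau]$ and a set $B$ of cells with the following properties.

(a) Both ends of the gate lie in $O_t$. The cells along both sides are free at time $\tau$. The inner cells are either $u$ alone, or $a$ and its two vertical neighbors. The top and bottom inner cells are light cells of tiles.

(b) Every cell visited after time $t$, up to $u$, lies in $B$. No cell that is live after the trap lies in $B$.

(c) A path of cells free at time $t$ can leave $B$ only across the gate, from an inner cell.

(d) Suppose $t>t_0$, and let $z$ be the cell visited at time $t$. Then $z$ is the first cell to touch one end of the gate, and the other end lies in $O_{t-1}$. Either the move from $z$ is contrary, or $z$ is light and the move to $z$ is contrary. This contrary move is not part of a detour.

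*Proof.* Use Figure 1, where $p\in O_\tau$.

*Finding the gate.* Suppose first that $P$ took no detour. The diagonal of $u$ from its common corner with $v$ to $p$ separates $b$ from $a$, by Lemma 1(a). So at time $\tau$, deleting $u$ would already have left $b$ dead. As no detour was available, it would have left $a$ dead too. Hence $e$ was not free, since otherwise $a,e,c$ would lead to a goal.

Whenever $e$ is not free at time $\tau$, take the side between $u$ and $c$ as the gate. In the remaining case, $P$ took a detour through the other vertical neighbor of $a$. Take the segment of length three from $p$ to the corresponding point of that detour. In both cases the inner side is the side of $u$.

Let $t\ge t_0$ be the first time at which both ends lie in $O_t$. This gives (a). Let $B$ consist of the cells in the inner component of the complement of $O_t$ and the gate. This gives (c), and $c\notin B$ by Lemma 1(a).

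*Proof of (b).* After time $t$, the trail does not cross the gate and ends at $u$, so it lies in $B$. After the trap, all inner cells are visited. All live cells are then joined to $c$ by free paths, since an unvisited arc joins the two goals. None of these paths crosses the gate.

*Proof of (d).* The first assertion follows from the choice of $t$. By symmetry, let $z$ touch the top end $q$, and let the inner side be west. The row just above the gate points east. Its two cells at $q$ are a dark western cell $d$ and a light eastern cell $\ell$. Neither is visited before time $t$.

Extend the gate from $q$ to the center of $z$, and from there to the predecessor of $z$. Lemma 1(a) applies to this curve and $O_{t-1}$. The later trail does not cross the curve, so it leaves $z$ on the inner side.

- If $z=d$, the predecessor is north or west. If it is west, the only inner exit is the top inner cell, which is still free at time $\tau$. So the trail comes from the north and leaves westward, a contrary move.
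- If $z=\ell$, the predecessor is north or east. From the north, the trail must leave westward. From the east, the move to $z$ is itself contrary.

Finally, consider an earlier detour, with pocket $Z$ and exit $u'$. The cell $z$ is adjacent to a cell along the gate, and that cell is live at time $\tau$. So $z\notin Z$. Also $z\ne u'$: one strip-boundary corner of $u'$ was already in $O$, and a gate starting at the other would run along the cell visited next. The first and last moves of a detour are vertical. Hence the contrary move lies outside every detour. ∎

### 6.2 Runs

**Lemma 9.** Let $u=(2,y)$ and $b=(2,y+1)$ be the leftover of a run.

(a) Outside the transposed ending, a move to $u$ is not a trap.

(b) If $(3,y+1)$ is visited in Phase 1, then $(2,y-1)$ is not live once $u$ is visited.

*Proof.* Put $k=(1,y)$. Consider a closed curve that follows the trail from $k$ to $(3,y)$ or $(3,y+1)$, and returns to $k$ through $u$.

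This curve runs counterclockwise. Indeed, if $(0,y)$ is not on it, that boundary cell is outside it and on its right. Otherwise we are in the reversed ending, and the curve passes $(0,y)$ southward along the wall. It therefore encloses $(2,y-1)$ if that cell is free. The curve through $(3,y+1)$ likewise encloses $(3,y)$. This proves (b).

For (a), consider where $Q$ comes from.

- From $k$: by the condition for a run, $b$ is joined around $u$ to every other free neighbor of $u$.
- From $(3,y)$: the cell $(2,y-1)$ is not live.
- From $(2,y-1)$: either $(3,y)$ is not live, or the free cell $(3,y+1)$ joins it to $b$.

Since $u$ has a live neighbor, $b$ is live in each case. ∎

The purpose of runs is the following property.

**Lemma 10.** In type IV, suppose $Q$ is the first to enter an arc and $S_{\rm lo}$ is unvisited. Then the lowest visited cell of column $1$ in $I$, if any, is dark.

*Proof.* Suppose it is a light cell $(1,y+1)$. There $P$ made neither a run nor a break, because a break would have entered the arc. So $Q$ came from the north, $P$ moved to $(2,y+1)$, and some cell $k$ in column $2$ or $3$ and row $j\le y+1$ had been visited earlier. Choose $k$ in column $2$ if $(2,j)$ was visited.

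Follow the trail from $k$ to $(1,y+1)$, continue down column $1$ to row $j$, and go east to $k$. This closed curve has column $0$ on its right, so it runs counterclockwise.

If $j=y+1$, the curve rules out the move north from $(2,y+1)$, and $Q$ must move to $(2,y)$. If $j\le y$, it encloses $(2,y+1)$. The token can then escape only through a lower cell of column $1$, or through $(2,j+1)$ and $(2,j)$.

So the token visits column $1$ below row $y+1$, or a light cell of column $2$ below that row. Player $P$ answers the latter in column $1$. Either way we have a contradiction. ∎

### 6.3 Leftovers in the Transposed Ending

In this subsection we use the original coordinates, and stars denote the original mates. Up to a half-turn, a horizontal leftover $\ell a$ looks as follows.

```
+----+----+----+----+
| h  | h* | c  | c* |
+----+----+----p----+
| ℓ  | a  | u  | u* |
+----+----+----+----+
| k* | k  | b  | b* |
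+----+----+----+----+
```
*Figure 2. The cells k and k\* were visited in Phase 1.*

**Lemma 11.**

(a) If $Q$ moves to $u$ while $a$ is free, then $a$ is dead.

(b) A move to $\ell$ is not a trap.

(c) Suppose $ub$ is a pair, $Q$ moves from $a$ to $u$, $p$ was already in $O$, and $c$ is the only live neighbor of $u$. Then $b^*$ is a free loose cell.

*Proof.* We use two observations.

First, continue the trail from $f$ onward by a free path to a goal. The resulting path leaves $f$ clockwise along the boundary, so all cells visited before $f$ lie on its right.

Second, a closed curve through cells visited after $f$ cannot enclose $k$ or $k^*$, since the earlier trail joins them to the boundary.

(a) A path continuing from $u$ through $a$ would have $k$ on its left.

(b) If $Q$ comes from $h$, a path continuing west would have $k^*$ on its left. So $a$ is live.

Suppose instead that $Q$ comes from the west, $h$ is live and $a$ is dead. Then $h^*$ is visited. If it was visited by time $t_0$, then $h$ belonged to a run's leftover, and (∗) says that $a$ was visited, which is false. So $h^*$ was visited later. The trail from $h^*$ to $\ell$, closed by a diagonal, separates $h$ from $k^*$. It therefore encloses $h$, a contradiction.

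(c) The cell $u$ is not in column $0$, since $k$ would then be the rear contact and $u$ would have no partner. So $u^*$ or $c^*$ is visited. If neither was visited by time $t_0$, the trail from that cell to $u$ closes to a curve separating $c$ from $k$. That curve encloses $c$, which is impossible.

Using (∗), we conclude that $u^*$ was visited by time $t_0$. At the end of Phase 1, therefore, $u$ was loose or belonged to a run's leftover. Lemma 9(b), applied with the visited cell $k$, excludes the latter.

So $u$ was loose, and the change to vertical pairs made $b^*$ loose instead. The curve from $k$ through $u$ to $u^*$ separates $b^*$ from $a$. Hence the token has not visited $b^*$ since. ∎

### 6.4 Proof of Proposition 4

In the transposed ending, we again interchange rows and columns.

**Step 1: the trapped pair is a tile.** A free dark cell on the shore or on an unvisited arc is live. In the two arc lanes of the reversed ending, the arc beyond $Q$'s cell is free by Lemma 1(b). Leftovers are covered by Lemmas 9(a) and 11(b). So $u$ belongs to a tile $ub$.

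**Step 2: Lemma 7 applies.** A live vertical neighbor of $u$ has a free mate, unless it belongs to a leftover. For the reversed lane this follows from Lemma 1(b). Dark cells abandoned by (S1) or (S2) are not adjacent to relevant tiles. Leftovers are excluded by (∗) and Lemma 11(a). So $Q$ moved vertically to $u$ from a dark cell $a$.

**Step 3: how $P$ reached $a$.** Dark cells in vertical lanes, in a mateless column, or in a run's leftover have no such tile as a vertical neighbor. Apart from the case of Lemma 8, the following possibilities remain.

- *By a run, or on the reversed lane.* Then $b$ is live, through the free cells below it or through $a^*$, respectively.
- *The cell $a$ is $f\ne s$.* On a vertical wall, $u$ has no neighbor $c$. On a horizontal wall, the vertical neighbor of $f$ is a contact. Neither is possible.
- *By a break onto a tile.* Then $a^*$ is loose and adjacent to $b$.
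- *On a leftover of the transposed ending.* By Lemma 11(c), a loose cell is adjacent to $b$.

In the last two cases the loose cell was in the room of $u$, and it dies together with $b$. The proposition then follows from (I1) and (I3). So assume that Lemma 8 applies.

**Step 4: some break lands after time $t$.** Suppose first that $t=t_0$. In Phase 1 no gate has both ends in $O_{t_0}$. If $f=s$, such a gate would have an inner cell on the unvisited arc. So we are in Phase 3 with $f\neq s$.

The next cell of $N$ lies in $B$, and the arc from there to the goal is free at time $t$. By Lemma 8(a)–(c), this path leaves the light cell of a tile by a contrary step. That is impossible for a natural heading. It is also impossible in the reversed ending, where the path contains no tiles. For the remaining headings, the move from $f$ is a break.

Now suppose $t>t_0$, and consider the contrary move in Lemma 8(d). Within a phase and outside detours, such a move is one of four kinds:

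1. a break;
2. a move to a loose cell, which is followed by a break;
3. a move along the reversed lane;
4. a move from $(1,y)$ to $(2,y)$ just after a run.

The first two give the claim. In the third, the cell visited at time $t+1$ lies on the reversed lane, and the argument for $t=t_0$ gives a contradiction. In the fourth, the gate cannot extend upward, because the cells above are visited before time $\tau$. Nor can it extend downward, because the condition for a run leaves no point of $O_t$ for its other end.

This proves the claim, and with it part (a) of the proposition.

**Step 5: the loose cell dies.** Let $d$ be the cell reached by the last break. By Step 4 it lies in $B$. It was visited before time $\tau$, so it is not an inner cell. Any relevant loose cell is the former partner of $d$, and so lies in $B$ by Lemma 8(c). It is dead after the trap, which proves (b).

**Step 6: the trap is in the main room.** Suppose the whole shore is guarded. Every shore cell is adjacent to an unvisited arc or a goal. By Lemma 8, a shore cell can therefore lie in $B$ only as an inner cell of a gate between columns $0$ and $1$.

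So no cell visited from $d$ to $v$ is on the shore. The last break was thus made in the main room, and $v$ was still in the main room. This excludes the exceptional gate, since its upper end would require a visited shore cell between $a$ and home. Hence the token has not met the shore since the break, and $u$ was in the main room. This proves (c). ∎

## 7 Conclusion

Although Cardinal Grid Slime Trail is PSPACE-complete in general, parity decides every empty board with sides at least two and goals in opposite corners. The winner is the same as in Undirected Vertex Geography on that board, even though an ordinary matching strategy can prescribe illegal moves. Detours and a single loose cell are enough to repair the pairing.

### 7.1 Future Work

1. What is the complexity of deciding an arbitrary position reachable from an empty board? Our strategy assumes that the winner follows it from the start.
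2. Who wins the empty board with eight-directional or hexagonal movement? Our proof uses both planarity and the checkerboard coloring.
3. Who wins the four-directional game when the two goals are placed elsewhere?
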